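# Probabilities of causation under monotonicity: A proof from three nested events

Claude

*Autonomous unpublished manuscript*

**Abstract**

A court that asks whether an exposure caused an injury is asking about an outcome that nobody observed. Pearl (1999) showed that the question nevertheless has a numerical answer when exposure and outcome are binary and the exposure never prevents the outcome. In that case the probabilities of necessity, of sufficiency, and of both are determined by the observed distribution together with the causal effects, even under confounding. This paper gives a shorter proof of that theorem. The event that the outcome actually occurs lies between the two events that it would occur without and with exposure, and the three formulas are the three differences of these nested events. The same argument gives the exact error of each formula when prevention is possible.

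## 1 Introduction

An exposure $x$ is a *necessary* cause of an outcome $y$ if removing $x$ would have removed $y$. It is a *sufficient* cause if supplying $x$ would have produced a $y$ that was absent. Pearl (1999) attached a probability to each notion and to their conjunction, denoted PN, PS and PNS. His main identification result (Theorem 4 of that paper) expresses all three in terms of experimental and nonexperimental data. For binary variables it requires only *monotonicity*, the assumption that exposure prevents the outcome in no individual. The formula for PN remains in active use, for example in case-control studies [Sui *et al.*, 2026].

Three earlier derivations serve as our points of comparison.

1. **Boolean expansion.** Pearl (1999) decomposes one counterfactual event by means of the other, intersects the result with an exposure group, and eliminates the counterfactual terms one at a time.

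2. **Enumeration of types.** Tian and Pearl (2000) assign a parameter to each of the eight combinations of exposure and potential responses. They write the data as linear constraints on these parameters, two of which vanish under monotonicity.

3. **Conditioning on exposure.** Zhang *et al.* (2024) recover the counterfactual risk among the exposed and then solve for the joint distribution of the potential responses in that group. The formula for PN is the binary case of their result on ordinal outcomes.

More general machinery for reducing counterfactual queries under monotonicity is developed by Maiti *et al.* (2025).

All three derivations use monotonicity to compare the two *potential* responses with each other, and reach the observed risk $P(y)$ by adding up pieces. The proof offered here compares each potential response directly with the *actual* one. Then $P(y)$ is present from the start, and each formula takes one subtraction.

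The ingredients are old. That the actual response bounds the potential ones is the basis of Manski's (1997) analysis of monotone treatment response. Counting the cases that would disappear without exposure is the idea behind excess fractions [Greenland and Robins, 1988] and attributable effects [Rosenbaum, 2001]. Pearl himself notes that $P(y_{x'})\le P(y)\le P(y_x)$, as a *consequence* of his theorem. Our contribution is to reverse that order: these inequalities hold as inclusions of events, and the inclusions prove the theorem.[^1]

Section 2 reviews the semantics. Section 3 proves the theorem and compares the proof with its predecessors. Section 4 gives an example, and Section 5 removes monotonicity.

[^1]: We have not seen the theorem proved this way, but an argument this elementary may well be known informally. We claim the simplification only; the results themselves are credited where they appear.

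## 2 Structural Model Semantics (A Review)

We work, as in [Pearl, 1999], with a recursive causal model $M$. Each endogenous variable is given by one equation, as a function of earlier endogenous variables and of an exogenous state $u$. For every $u$ the equations therefore have exactly one solution. A distribution $P(u)$ makes the endogenous variables random, and no independence assumptions are placed on it.

Let $X$ and $Y$ be endogenous variables with values in $\{0,1\}$. We write $x,x',y,y'$ for the events $X=1$, $X=0$, $Y=1$, $Y=0$, regarded as sets of states $u$.

**Definition 1** (*Potential response*)
*$Y_x(u)$ is the solution for $Y$ in state $u$ after the equation for $X$ is replaced by $X=1$. Likewise, $Y_{x'}(u)$ is the solution after it is replaced by $X=0$. The events $Y_x=1$ and $Y_x=0$ are denoted $y_x$ and $y'_x$, and similarly for $x'$.*

The only property of these responses that we need is *consistency* [Robins, 1987; Galles and Pearl, 1998]:

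$$
Y=Y_x \ \text{ on } x, \qquad Y=Y_{x'} \ \text{ on } x'. \tag{1}
$$

To verify it, fix $u$ and replace the equation for $X$ by the constant $X(u)$. The original solution satisfies the modified equations, so it is their unique solution.

## 3 Necessary and Sufficient Causes: Identification from Nested Events

### 3.1 Definitions and notation

The following definitions are those of [Pearl, 1999].

**Definition 2** (*Probabilities of causation*)

$$
PN=P(y'_{x'}\mid x,y),\qquad PS=P(y_x\mid x',y'),\qquad PNS=P(y_x,y'_{x'}).
$$

Statements about PN presuppose $P(x,y)>0$, and statements about PS presuppose $P(x',y')>0$, since these quantities are otherwise undefined.

**Definition 3** (*Monotonicity*)
*$Y$ is monotonic relative to $X$ if $Y_{x'}(u)\le Y_x(u)$ for all $u$.*

**Definition 4** (*Identifiability*)
*A quantity is identifiable in a class of models if it takes the same value in any two members of the class that have the same distribution of endogenous variables.*

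By the *causal effect* of $X$ on $Y$ we mean the pair $P(y_x)$, $P(y_{x'})$.

### 3.2 Identifiability under monotonicity

**Theorem 1** [Pearl, 1999, Theorem 4]
*Let $X$ and $Y$ be binary, with $Y$ monotonic relative to $X$. Then*

$$
PNS=P(y_x)-P(y_{x'}), \tag{2}
$$

$$
PN=\frac{P(y)-P(y_{x'})}{P(x,y)}, \tag{3}
$$

$$
PS=\frac{P(y_x)-P(y)}{P(x',y')}. \tag{4}
$$

*In particular, all three are identifiable in any class of such models in which the causal effect is identifiable.*

Picture the population under three regimes: nobody is exposed, exposure takes its natural course, and everybody is exposed. The set of cases can only grow from one regime to the next. Those added at the first step are the exposed cases for whom exposure was necessary. Those added at the second step are the unexposed noncases for whom it would be sufficient.

**Proof of Theorem 1:**
By (1), in every state $Y$ equals one of the two numbers $Y_{x'}\le Y_x$. Hence

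$$
y_{x'}\ \subseteq\ y\ \subseteq\ y_x. \tag{5}
$$

Also by (1), $Y$ can differ from $Y_{x'}$ only on $x$, and from $Y_x$ only on $x'$. Subtracting the nested events in pairs therefore gives

$$
\begin{aligned}
P(y_x)-P(y_{x'}) &= P(y_x,y'_{x'}),\\
P(y)-P(y_{x'}) &= P(y,y'_{x'}) = P(x,y,y'_{x'}),\\
P(y_x)-P(y) &= P(y',y_x) = P(x',y',y_x).
\end{aligned} \tag{6}
$$

By definition, the right-hand sides are $PNS$, $P(x,y)\,PN$ and $P(x',y')\,PS$. This proves (2)–(4), which involve only the causal effect and the joint distribution of $X$ and $Y$. □

The familiar epidemiological measures follow by substitution when there is no confounding. The next statement is Theorem 3 of [Pearl, 1999], with the weaker form of exogeneity used by Tian and Pearl (2000).

**Corollary 1**
*In the setting of Theorem 1, suppose that $0<P(x)<1$, $P(y_x)=P(y|x)$ and $P(y_{x'})=P(y|x')$. Put $\Delta=P(y|x)-P(y|x')$. Then*

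$$
PNS=\Delta,\qquad PN=\frac{\Delta}{P(y|x)},\qquad PS=\frac{\Delta}{P(y'|x')}.
$$

**Proof of Corollary 1:**
Since $P(y)=P(x)P(y|x)+P(x')P(y|x')$, the numerators in (3) and (4) are $P(x)\Delta$ and $P(x')\Delta$. □

### 3.3 Relation to earlier proofs

The first line of (6) is the standard argument for PNS. The saving concerns PN and PS. Stripped of everything inessential, the first and third routes of Section 1 reduce to the following calculation for PN:

$$
\begin{aligned}
P(x,y,y'_{x'})&=P(x,y_x,y'_{x'}) &&\text{(consistency)}\\
&=P(x,y_x)-P(x,y_{x'}) &&\text{(monotonicity)}\\
&=P(x,y)-P(x,y_{x'}) &&\text{(consistency)}\\
&=P(x,y)-P(y_{x'})+P(x',y_{x'}) &&\text{(total probability)}\\
&=P(x,y)-P(y_{x'})+P(x',y) &&\text{(consistency)}\\
&=P(y)-P(y_{x'}) &&\text{(total probability)}.
\end{aligned}
$$

A mirror calculation is needed for PS. Each splits a causal effect over the two exposure groups and then reassembles $P(y)$. On the second route the same sums are read from an eight-cell table, after $P(y)$, $P(y_x)$ and $P(y_{x'})$ have been expanded in its entries.

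In (6), each six-step calculation is replaced by two equalities, and one chain of inclusions serves all three formulas. No probability is split by exposure, and no types are enumerated or equations solved. The proof also shows why confounding is harmless: (5) holds in each state $u$ separately, however exposure is assigned.

### 3.4 Compatibility of the data with monotonicity

The chain (5) also determines which data a monotonic model can produce. Tian and Pearl (2000) obtained the answer from their linear program. Here it comes from laying the nested events along an interval.

**Theorem 2** [Tian and Pearl, 2000]
*A distribution on binary $X,Y$ and two numbers $a,b$ arise from a monotonic model with $P(y_{x'})=a$ and $P(y_x)=b$ if and only if*

$$
P(x',y)\le a\le P(y)\le b\le 1-P(x,y'). \tag{7}
$$

**Proof of Theorem 2:**
The two inner inequalities are necessary by (5). The outer ones are necessary because (1) gives $x'\cap y\subseteq y_{x'}$ and $x\cap y'\subseteq y'_x$.

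Conversely, let $u$ be uniform on $[0,1)$. Cut this interval into four consecutive half-open pieces of lengths $P(x',y)$, $P(x,y)$, $P(x',y')$, $P(x,y')$, and let $X$ take the values $0,1,0,1$ on them. Set $Y=1$ exactly when $u<a+(b-a)X$. Then $y_{x'}=[0,a)$ and $y_x=[0,b)$, so the model is monotonic and has the required causal effect. By (7), the first piece lies below $a$, the second below $b$, the third at or above $a$, and the fourth at or above $b$. Thus $Y$ takes the values $1,1,0,0$ on the four pieces, as required. □

## 4 Example: Legal Responsibility

Consider the hypothetical drug lawsuit of [Pearl, 1999, Section 4.4], where $x$ is use of the drug and $y$ is death. The data give

$$
P(y_{x'})=0.014,\qquad P(y)=0.015,\qquad P(y_x)=0.016,
$$

with $P(x,y)=0.001$ and $P(x',y')=0.486$. Assume monotonicity and ignore sampling error.

Out of every thousand patients, 14 would die if nobody took the drug. They are among the 15 who actually die, who are in turn among the 16 who would die if everybody took it. The fifteenth patient must be a user, because withdrawing the drug changes nothing for a nonuser. Only one patient in the thousand uses the drug and dies, so $PN=1$. The sixteenth patient must be one of the 486 surviving nonusers, so $PS=1/486$. These two patients are the only ones whose fate depends on the drug, so $PNS=0.002$.

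## 5 The Formulas in Non-monotonic Models

Without monotonicity the events in (5) need not be nested, but the same subtractions can still be made. Let $h=y'_x\cap y_{x'}$ be the event that exposure would prevent the outcome.

**Theorem 3**
*For binary $X$ and $Y$, monotonic or not,*

$$
\begin{aligned}
PNS&=P(y_x)-P(y_{x'})+P(h),\\
P(x,y)\,PN&=P(y)-P(y_{x'})+P(x,h),\\
P(x',y')\,PS&=P(y_x)-P(y)+P(x',h).
\end{aligned} \tag{8}
$$

The first identity appears in [Mueller and Pearl, 2022], and all three can be read from the parametrization of Tian and Pearl (2000). They recover the latter authors' result that the right-hand sides of (2)–(4) are always lower bounds. They also show how much monotonicity each formula needs. Eq. (3) holds if and only if $P(x,h)=0$, that is, prevention has probability zero among the exposed. Eq. (4) holds if and only if $P(x',h)=0$, and Eq. (2) if and only if both conditions hold.

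**Proof of Theorem 3:**
Any two events satisfy

$$
P(B\setminus A)=P(B)-P(A)+P(A\setminus B).
$$

Apply this with $(A,B)$ equal to $(y_{x'},y_x)$, $(y_{x'},y)$ and $(y,y_x)$. As in (6), consistency alone shows that the events $B\setminus A$ have the probabilities on the left of (8). The events $A\setminus B$ are $h$, $y_{x'}\cap y'$ and $y\cap y'_x$. The second of these can occur only on $x$, where $Y=Y_x$, so it equals $x\cap h$. The third can occur only on $x'$, where $Y=Y_{x'}$, so it equals $x'\cap h$. □

## 6 Conclusion

For a binary exposure and a monotonic binary outcome, the actual cases include all those who would be cases without exposure, and are included among those who would be cases with it. The lower gap in this chain is the numerator of PN, the upper gap is the numerator of PS, and together they make up PNS. This observation proves Pearl's theorem in full. When monotonicity fails, each numerator falls short by exactly the probability that the corresponding inclusion fails.
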